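\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{The worst-case law of self-normalized martingales under conditional symmetry: an exact Berry--Esseen rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W_n$ be the self-normalized sum of $n$ conditionally symmetric random variables, with no assumption on moments or conditional variances. We prove that the supremum of $\PP(|W_n|\ge x)$ over all such sequences equals $1-\exp\{-\kappa n/\int_0^xe^{u^2/2}du\}$, where $\kappa>0$ is an absolute constant, up to a uniform error of exact order $n^{-1/2}$. The relative error tends to zero for $x=o(n^{1/4})$, and the exponent $1/4$ cannot be increased. In moderate deviation ranges, we also find the exact worst-case asymptotics for normalized transforms of conditionally sub-Gaussian noise, and the logarithmic asymptotics for any scale-invariant family of conditional laws. These results give worst-case critical values for Student's statistic and for least squares in scalar nonlinear autoregression.
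\end{abstract}

\begin{keyword}
Self-normalized martingales \sep Berry--Esseen bounds \sep Student's statistic \sep extreme values \sep stochastic control
\MSC Primary 60G42; 60F05; Secondary 60E15; 60F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider real random variables $X_1,\dots,X_n$ adapted to a filtration $(\F_k)$, and write
\[
S_k=\sum_{i=1}^kX_i,\qquad [S]_k=\sum_{i=1}^kX_i^2,\qquad W_k=\frac{S_k}{\sqrt{[S]_k}},
\]
with $0/0=0$. For independent summands, the self-normalized sum $W_n$ behaves well under very weak hypotheses. In the i.i.d.\ case, Gin\'e, G\"otze and Mason \cite{GGM} characterized its asymptotic normality, and Shao \cite{S97} found its large deviations without moment conditions. Berry--Esseen bounds are due to Bentkus and G\"otze \cite{BG} and Bentkus, Bloznelis and G\"otze \cite{BBG}; for relative errors see Jing, Shao and Wang \cite{JSW}. If the summands are independent and symmetric, nothing else needs to be assumed:
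\begin{equation}\label{efron}
\PP(|W_n|\ge x)\le 2e^{-x^2/2},\qquad x>0.
\end{equation}
See Efron \cite{E69}, and Pinelis \cite{P94} for a bound of the order of the normal tail.

For martingale differences, put $\langle S\rangle_n=\sum_{i\le n}\E[X_i^2|\F_{i-1}]$. Building on Haeusler \cite{H88}, Fan and Shao \cite{FS18} showed that for $p>1$,
\begin{equation}\label{fs}
\sup_x|\PP(W_n\le x)-\Phi(x)|\le C_p\Big(\sum_{i=1}^n\E|X_i|^{2p}+\E|\langle S\rangle_n-1|^p\Big)^{1/(2p+1)},
\end{equation}
where $\Phi$ is the standard normal distribution function, and that the exponent is optimal. This bound and the Cram\'er type theorems of \cite{FGLS,FS23} are informative when $\langle S\rangle_n$ is close to a constant. Such a hypothesis is unwelcome, because the purpose of self-normalization is to dispense with knowledge of the scale. The inequalities of de la Pe\~na, Klass and Lai \cite{PKL} allow a random scale, at the price of a regularizing term or a correction depending on $[S]_n$.

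What does self-normalization achieve when the conditional variances are arbitrary? The natural setting for this question is the martingale version of Efron's model. Call $(X_i)$ \emph{conditionally symmetric} if $X_i$ and $-X_i$ have the same conditional law given $\F_{i-1}$ for every $i$. Integrability is not required. Define
\[
p_n(x)=\sup\PP(|W_n|\ge x),
\]
the supremum being over all conditionally symmetric sequences of length $n$. Thus $p_n(x)$ is the true size of the test that rejects when $|W_n|\ge x$. The closest result we know is due to Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ}. For Rademacher sums with arbitrary predictable weights they proved that
\begin{equation}\label{cqrz}
\E e^{W_n^2/4}\le n\sqrt e,
\end{equation}
and that $\sup\E W_n^2$ has order $\log n$. In particular, (\ref{efron}) fails for martingales.

We determine the asymptotic form of $p_n$, with a Berry--Esseen bound of exact order and a Cram\'er type relative error. The limit is an extreme value law, located at $x^2=2\log n+\log\log n+O(1)$. It is reminiscent of the Darling--Erd\H{o}s theorem \cite{DE,CSW} for maxima of normalized i.i.d.\ sums, where the level is $x^2\sim2\log\log n$. We also treat normalization by the predictable weights, and conditional laws that are not symmetric.

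Section \ref{sec2} contains the main results, Section \ref{sec3} two statistical consequences, and Section \ref{sec4} the proofs. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Main results}\label{sec2}

Let
\[
\Psi(x)=\int_0^xe^{u^2/2}\,du.
\]
Then $\Psi(1)<1.2$, and $\Psi(x)\sim x^{-1}e^{x^2/2}$ as $x\to\infty$. Our first theorem takes the place of (\ref{fs}) when conditional symmetry is the only assumption.

\begin{theorem}\label{th1}
With the supremum taken over all conditionally symmetric sequences, the limit
\begin{equation}\label{kappa}
\kappa=\lim_{n\to\infty}\frac1n\sup\E\Psi(|W_n|)
\end{equation}
exists and belongs to $(0,\Psi(1)]$. Put $G_n(x)=1-\exp\{-\kappa n/\Psi(x)\}$. Then for all $n\ge1$,
\begin{equation}\label{BE}
\frac c{\sqrt n}\le\sup_{x>0}|p_n(x)-G_n(x)|\le\frac C{\sqrt n}.
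\end{equation}
In addition, for all $n\ge1$ and $x>0$,
\begin{equation}\label{explicit}
p_n(x)\le n\Psi(1)/\Psi(x).
\end{equation}
\end{theorem}

Stopping preserves conditional symmetry, so $p_n(x)$ is also the supremum of $\PP(\max_{k\le n}|W_k|\ge x)$. All our lower bounds for $p_n$ come from bounded Rademacher sums with predictable weights. The constant $\kappa$ is the eigenvalue in the one-dimensional equation (\ref{bell}) below. We do not have a closed form for it, but (\ref{explicit}) is fully explicit.

The second theorem controls the relative error.

\begin{theorem}\label{th2}
For all $n\ge1$ and $x>0$,
\begin{equation}\label{cramer}
\Big|\frac{p_n(x)}{G_n(x)}-1\Big|\le C\,\frac{1+x^2}{\sqrt n}
\qquad\text{and}\qquad
\frac{p_n(x)}{G_n(x)}\le Ce^{-cx^4/n}.
\end{equation}
Hence $p_n(x)/G_n(x)\to1$ if $x=o(n^{1/4})$, while $p_n(x)/G_n(x)\to0$ if $x/n^{1/4}\to\infty$.
\end{theorem}

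For comparison, (\ref{cqrz}) gives a tail bound of order $ne^{-x^2/4}$. The true order is $\min(1,nxe^{-x^2/2})$ for $1\le x=o(n^{1/4})$. The estimate of the second moment in \cite{CQRZ} can be sharpened as well.

\begin{corollary}\label{co1}
Let $b_n=2\log n+\log\log n$. For every real $t$, as $n\to\infty$,
\[
p_n\Big(\sqrt{b_n+\log(2\kappa^2)+2t}\,\Big)\to1-\exp(-e^{-t}).
\]
Moreover, $\sup\E W_n^2=b_n+O(1)$, the supremum being over all conditionally symmetric sequences.
\end{corollary}

We turn to the predictable normalization. Let $a_i$ be $\F_{i-1}$-measurable, and let the adapted noise $(\varepsilon_i)$ satisfy
\begin{equation}\label{subg}
\E[e^{\lambda\varepsilon_i}|\F_{i-1}]\le e^{\lambda^2/2},\qquad\lambda\in\mathbf R.
\end{equation}
Put $U_n=\sum_{i\le n}a_i\varepsilon_i/(\sum_{i\le n}a_i^2)^{1/2}$, and let $\widetilde p_n(x)$ be the supremum of $\PP(|U_n|\ge x)$ over all such weights and noises. For standard normal noise, $U_n$ is the statistic $S_n/\sqrt{\langle S\rangle_n}$ studied in \cite{FS18}. Here the answer is explicit, and it contains an extra logarithm.

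\begin{theorem}\label{th3}
As $x\to\infty$, uniformly in $n\ge x^6$,
\begin{equation}\label{gauss}
\widetilde p_n(x)=(1+o(1))\bigg(1-\exp\Big\{-\sqrt{\frac2\pi}\,\frac{n\log x}{\Psi(x)}\Big\}\bigg).
\end{equation}
The same holds if the supremum is restricted to i.i.d.\ standard normal noise.
\end{theorem}

Finally we return to $W_n$ and drop symmetry. Let $\mathcal C$ be a family of laws on $\mathbf R$ that is closed under multiplication by real constants and contains a law other than the point mass at $0$. Let $p_n^{\mathcal C}(x)$ be the supremum of $\PP(|W_n|\ge x)$ over adapted sequences whose conditional laws belong to $\mathcal C$ almost surely. Set
\[
\gamma=\gamma(\mathcal C)=\sup\big\{t\ge0:\ \E e^{t(\xi-\xi^2/2)}\le1\text{ for all $\xi$ with law in }\mathcal C\big\}.
\]
The next result is a worst-case martingale counterpart of Shao's theorem \cite{S97}. It needs no moment condition.

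\begin{theorem}\label{th4}
The number $\gamma$ is finite. For every $\delta>0$ there is $K=K(\mathcal C,\delta)$ such that, for $x\ge K$ and $n\ge Kx^2$,
\begin{equation}\label{general}
1-\exp\big\{-ne^{-(\gamma+\delta)x^2/2}\big\}\le p_n^{\mathcal C}(x)\le ne^{-(\gamma-\delta)x^2/2}.
\end{equation}
If all laws in $\mathcal C$ are centered and satisfy $\E|\xi|^{2p}\le\beta(\E\xi^2)^p<\infty$ for fixed $p>1$ and $\beta$, then $\gamma>0$. If $\mathcal C$ contains a centered law with a finite nonzero third moment, then $\gamma<1$.
\end{theorem}

When $\gamma>0$, the worst-case critical values at any fixed level are therefore asymptotic to $\sqrt{2\gamma^{-1}\log n}$. Skewness increases the leading term, so symmetry cannot simply be omitted from Theorem \ref{th1}.

\section{Applications}\label{sec3}

\subsection{Application to Student's $t$-statistic}

For $n\ge2$, Student's statistic of the sample $X_1,\dots,X_n$ can be written as
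\[
T_n=W_n\Big(\frac{n-1}{n-W_n^2}\Big)^{1/2};
\]
see \cite{E69}. We use this formula as the definition when the sample variance vanishes.

\begin{corollary}\label{co2}
For $n\ge2$, with the inner supremum over all conditionally symmetric sequences,
\[
\sup_{x>0}\big|\sup\PP(|T_n|\ge x)-G_n(x)\big|\le Cn^{-1/2}.
\]
In particular, for $\alpha\in(0,1)$, the test that rejects when $\Psi(|T_n|)\ge\kappa n/|\log(1-\alpha)|$ has size $\alpha+O(n^{-1/2})$ over this class.
\end{corollary}

By (\ref{explicit}), the simpler test that rejects when $\Psi(|W_n|)\ge1.2\,n/\alpha$ has size at most $\alpha$ for every $n$. For fixed $\alpha$, the squares of the two critical values differ by $O(1)$.

\subsection{Application to autoregressive processes}

Consider the nonlinear autoregression
\[
Y_k=\theta a_k+\sigma\varepsilon_k,\qquad a_k=f_k(Y_0,\dots,Y_{k-1}),\qquad Y_0=0,
\]
where the $f_k$ are known Borel functions, $\sigma>0$ and $a_1\ne0$. The least-squares estimator of $\theta$ is $\widehat\theta_n=\sum_{k\le n}a_kY_k/\sum_{k\le n}a_k^2$. Its asymptotic normality is usually derived from a stability condition on $\sum a_k^2$; see Lai and Wei \cite{LW}. Without such a condition we have the following.

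\begin{corollary}\label{co3}
Suppose that the $\varepsilon_k$ are i.i.d.\ standard normal. For all real $\theta$ and $t$, as $n\to\infty$,
\[
\sup_{(f_k)}\PP\Big(\frac{(\widehat\theta_n-\theta)^2}{\sigma^2}\sum_{k=1}^na_k^2\ge b_n+2\log\log\log n-\log\pi+2t\Big)\to1-\exp(-e^{-t}).
\]
For any noise satisfying (\ref{subg}), the upper limit is at most $1-\exp(-e^{-t})$.
\end{corollary}

\section{Proofs of theorems}\label{sec4}

We treat $|W_k|$ as a controlled Markov chain. Two classical tools are used. The first is the method of mixtures \cite{RS,PKL}, through the representation
\begin{equation}\label{mix}
\Psi(y)=\sqrt{\frac2\pi}\int_0^\infty\sinh(\lambda y)e^{-\lambda^2/2}\,\frac{d\lambda}\lambda,\qquad y\in\mathbf R,
\end{equation}
of the Ornstein--Uhlenbeck scale function $\Psi$. The second is the vanishing discount method of dynamic programming; see, for instance, \cite{Sch}.

The process $\Psi(|W_k|)$ can gain in mean only near the origin. Elsewhere, large steps lose in mean and small steps use up time. At height $\Psi=A$, the best compromise costs an amount of order $\sqrt A$, and the relevant heights are of order $n$. This is the origin of the rate $n^{-1/2}$.

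\subsection{Preliminary lemmas}\label{prelim}

For $y\ge0$ and $s\in[0,1]$, write $\rho=\sqrt{1-s^2}$ and
\[
y_\pm=|\rho y\pm s|,\qquad P_sf(y)=\frac{f(y_+)+f(y_-)}2,\qquad\ell(y,s)=\Psi(y)-P_s\Psi(y).
\]
Note that $y_-\le y_+\le\sqrt{1+y^2}$. For a conditionally symmetric sequence, put $s_k=|X_k|/\sqrt{[S]_k}$. Given $\F_{k-1}$ and $|X_k|$, the sign of a nonzero $X_k$ is fair. Hence, for continuous $f$,
\begin{equation}\label{red}
\E\big[f(|W_k|)\,\big|\,\F_{k-1},|X_k|\big]=P_{s_k}f(|W_{k-1}|).
\end{equation}

Conversely, let $(\eta_k)$ be independent fair signs. A \emph{strategy} chooses $s_k\in[0,1]$ as a function of $\eta_1,\dots,\eta_{k-1}$, and drives the chain $Z_k=|\rho_kZ_{k-1}+s_k\eta_k|$. The step $s=0$ leaves the chain in place. The step $s=1$, called a \emph{reset}, sends it to $1$. If $s_1=1$ and $s_k<1$ for $k\ge2$, then $Z_k=|W_k|$ for the martingale differences
\[
X_1=\eta_1,\qquad X_k=\pm\eta_k\sqrt{[S]_{k-1}}\,s_k/\rho_k,
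\]
where $\pm$ is the sign of $S_{k-1}$, taken to be $+$ at $0$.

For a general strategy with $s_1=1$, replace $s_k$ by $\min(s_k,1-\delta)$ for $k\ge2$, and let $\delta\to0$. The resulting $|W_n|$ converges to $Z_n$ for each of the $2^n$ sign sequences. Thus expectations of continuous functions converge, and
\begin{equation}\label{real}
p_n(x)\ge\PP(Z_n\ge x')\qquad\text{whenever }x'>x.
\end{equation}

We shall often use that $(\log\Psi)'(y)\asymp y$ for $y\ge1$.

\begin{lemma}\label{le1}
For all $y\ge0$ and $s\in[0,1]$, we have $P_s\Psi(y)\le\Psi(\max(y,1))$. If $y\ge2$, $w=\min(1,sy)$, and $R$ takes the values $\Psi(y_\pm)/\Psi(y)$ with equal probabilities, then
\[
|R-1|\le Cw,\qquad1-\E R\asymp w^4,\qquad1-\E\sqrt R\asymp w^2.
\]
\end{lemma}

\noindent\emph{Proof.} Since $\cosh z\le e^{z^2/2}$, formula (\ref{mix}) gives, for $a\ge0$ and $0\le b<1$,
\begin{align}
\frac{\Psi(a+b)+\Psi(a-b)}2&=\sqrt{\frac2\pi}\int_0^\infty\sinh(\lambda a)\cosh(\lambda b)e^{-\lambda^2/2}\frac{d\lambda}\lambda\label{ab}\\
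&\le\Psi\big(a/\sqrt{1-b^2}\big).\nonumber
\end{align}
If $\rho y\ge s$, take $(a,b)=(\rho y,s)$ to get $P_s\Psi(y)\le\Psi(y)$. If $\rho y<s$, take $(a,b)=(s,\rho y)$. Then $a^2/(1-b^2)\le1$ for $y\le1$, while for $y\ge1$,
\[
y^2(1-b^2)-a^2=(y^2-1)(s^2-\rho^2y^2)\ge0.
\]
This proves the first assertion.

Now let $y\ge2$. If $sy\le1$, then $|y_\pm-y|\le2s\le1$ and $y_-\le y-s$. So $|\log R|\le Cw$, and $\log R\le-cw$ with probability at least $1/2$. If $sy>1$, then $R\le\Psi(\sqrt{1+y^2})/\Psi(y)\le C$. In both cases $|R-1|\le Cw$.

If $\rho y<s$, then $w=1$ and $y_++y_-=2s\le2$. Convexity gives $P_s\Psi(y)\le\Psi(2)/2$, so $1-\E R\asymp1$. If $\rho y\ge s$, the substitution $\mu=\rho\lambda$ in (\ref{ab}) gives
\[
1-\E R=\int_0^\infty k(\mu s/\rho)\,\nu(d\mu),\qquad k(z)=1-e^{-z^2/2}\cosh z\asymp\min(z^4,1),
\]
where $\nu$ is the probability measure with density proportional to $\mu^{-1}\sinh(\mu y)e^{-\mu^2/2}$. We have $\nu([y,y+1])\ge c$ and $\int\mu^4d\nu=\Psi^{(4)}(y)/\Psi(y)\le Cy^4$. Therefore $1-\E R\asymp\min(1,sy/\rho)^4\asymp w^4$.

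The last estimate follows from those above and the identity $2(1-\E\sqrt R)=\E(\sqrt R-1)^2+1-\E R$. \qed

\medskip
In particular, $\ell\ge-\Psi(1)$ everywhere, and $\ell(y,s)\ge0$ for $y\ge1$. For $y\ge2$, put $s_0=s_0(y)=y^{-1}\Psi(y)^{-1/4}$. By Lemma \ref{le1}, for $s\le s_0$,
\begin{equation}\label{small}
0\le\ell(y,s)\le C,\quad P_s\sqrt\Psi(y)\le\sqrt{\Psi(y)},\quad P_{s_0}\sqrt\Psi(y)\le\sqrt{\Psi(y)}-c.
\end{equation}

\begin{lemma}\label{le2}
There exist $\kappa\in(0,\Psi(1)]$ and a continuous nondecreasing function $h$ on $[0,\infty)$ such that
\begin{equation}\label{bell}
\max_{0\le s\le1}P_sh=h+\kappa.
\end{equation}
The function $d=\Psi-h$ is nonnegative and satisfies
\begin{equation}\label{dsize}
c\sqrt\Psi-C\le d\le C(1+\sqrt\Psi).
\end{equation}
If $A\ge4\Psi(2)$ and $\Psi(y),\Psi(z)\in[A/2,2A]$, then
\begin{equation}\label{dreg}
|d(y)-d(z)|\le C+CA^{-1/2}|\Psi(y)-\Psi(z)|.
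\end{equation}
\end{lemma}

\noindent\emph{Proof. Step 1: existence.} For $\beta\in(0,1)$, consider the map
\[
f\mapsto\beta\max_s\{P_sf-\ell(\cdot,s)\}.
\]
Since $-\ell\le\Psi(1)$ and $\ell(\cdot,0)=0$, it is a contraction on the bounded continuous functions. Its fixed point $f_\beta$ is nonnegative, and $M=\sup f_\beta$ satisfies $\kappa_\beta:=(1-\beta)M\le\Psi(1)$.

On $v=\Psi+f$ the map acts as $v\mapsto(1-\beta)\Psi+\beta\max_sP_sv$, which preserves convexity of the even extension of $v$. Iterating from $f=0$, we see that $\Psi+f_\beta$ has a convex even extension, and so is nondecreasing. For $y\ge1$ we have $f_\beta(y)\le\beta M$. Hence $M=\max_{[0,1]}f_\beta\le\Psi(1)+f_\beta(1)$. The function $d_\beta=M-f_\beta\ge0$ therefore satisfies $d_\beta(1)\le\Psi(1)$ and
\[
d_\beta=\kappa_\beta+\beta\min_s\{\ell(\cdot,s)+P_sd_\beta\}.
\]

The choice $s=1$ gives $d_\beta\le\Psi(1)+\Psi$. The choice $s=s_0$ and (\ref{small}) show that, for a large absolute constant $K$, the function $\psi=d_\beta-K\sqrt\Psi$ satisfies $\psi<P_{s_0}\psi$ on $[2,\infty)$. Since $\psi$ is continuous and tends to $-\infty$, it attains its maximum, necessarily in $[0,2]$. Thus $d_\beta\le C(1+\sqrt\Psi)$ uniformly in $\beta$.

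The even convex functions $\Psi-d_\beta$ are locally uniformly bounded. Along a sequence $\beta\to1$ they converge locally uniformly to a function $h=\Psi-d$, and $\kappa_\beta\to\kappa$. In the limit,
\begin{equation}\label{belld}
d=\kappa+\min_s\{\ell(\cdot,s)+P_sd\}.
\end{equation}
This is (\ref{bell}), and the upper bound in (\ref{dsize}) holds. For each $y$ we fix an optimal step $s^*=s^*(y)$.

\emph{Step 2: positivity of $\kappa$.} Suppose that $\kappa=0$. If $h(y)=h(0)$, then $P_sh(y)\le h(0)=\min h$ for every $s$. Taking $s=(1+y^2)^{-1/2}$ gives $h(\sqrt{1+y^2})=h(0)$. By induction $h(\sqrt k)=h(0)$ for all integers $k\ge1$. This is impossible, since $h\ge\Psi-C(1+\sqrt\Psi)$.

\emph{Step 3: the lower bound for $d$.} For $y>2$, Lemma \ref{le1} gives
\[
d-P_{s^*}d=\kappa+\ell(y,s^*)\ge\kappa+c\Psi w^4\ge c\sqrt\Psi\,w^2\ge c_1(\sqrt\Psi-P_{s^*}\sqrt\Psi).
\]
Run the chain from $y$ with steps $s^*$ until the first time $N$ that it enters $[0,2]$. Since $d\ge0$, we get $\E N\le d(y)/\kappa$ and
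\[
d(y)\ge c_1\Big(\sqrt{\Psi(y)}-\E\sqrt{\Psi(Z_{N\wedge k})}\Big).
\]
The process $\Psi(Z_{N\wedge k})$ is a supermartingale. By the Cauchy--Schwarz inequality, the last expectation is at most $\sqrt{\Psi(2)}+\sqrt{\Psi(y)\PP(N>k)}$. Letting $k\to\infty$ completes the proof of (\ref{dsize}).

\emph{Step 4: regularity.} Let $y\ne z$ and $\Delta=|\Psi(y)-\Psi(z)|$. Choose $b$ with $\Psi(b)\in\{A/4,4A\}$ so that $y$ lies between $z$ and $b$. Start the chain at $y$. At each stage use $s_0$, unless a smaller step makes one of the two successors equal to $z$ or $b$; in that case use the least such step. Let $N$ be the hitting time of $\{z,b\}$.

Each shortened step ends the run with probability at least $1/2$, so their expected number is at most $2$. By (\ref{small}) and optional stopping, first at $N\wedge k$,
\begin{equation}\label{EN}
\E N\le2+C\Big(\sqrt{\Psi(y)}-\E\sqrt{\Psi(Z_N)}\Big)\le C\sqrt A.
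\end{equation}
Also $|\Psi(y)-\E\Psi(Z_N)|\le C\,\E N\le C\sqrt A$. As $|\Psi(b)-\Psi(z)|\ge A/4$, it follows that
\[
r:=\PP(Z_N=b)\le C(\Delta+\sqrt A)/A.
\]
The first inequality in (\ref{EN}) now yields $\E N\le C(1+\Delta/\sqrt A)$. By (\ref{belld}) and (\ref{small}), $d\le C+P_sd$ along the run. Hence
\[
d(y)\le C\,\E N+d(z)+r\,d(b)\le d(z)+C(1+\Delta/\sqrt A).
\]
Exchanging $y$ and $z$ gives (\ref{dreg}). \qed

\medskip
From now on $\kappa$ is the constant of Lemma \ref{le2}, $A=\Psi(x)$, and $A_*$ is a sufficiently large absolute constant. The next two lemmas give matching bounds for the time needed to reach $x$.

\begin{lemma}\label{le3}
If $A\ge A_*$, then for all $n\ge1$,
\[
1-p_n(x)\ge(1-C/A)\exp\{-\kappa nA^{-1}(1+CA^{-1/2})\}.
\]
\end{lemma}

\noindent\emph{Proof.} We modify $h$ so that its drift decreases with the height. Choose $K\ge1$ such that $d\le K\sqrt\Psi$ wherever $\Psi\ge1$, and put $t_0=9K$. For $t_0\le t\le\sqrt A$, define
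\begin{align*}
F_t&=h+A^{-1}\{t^2d-9Kt\Psi+K(t^3-t_0^3)\}\\
&=(1-t^2/A)h+A^{-1}t(t-t_0)\Psi+A^{-1}K(t^3-t_0^3).
\end{align*}
Let $F=\min_tF_t$, and let $t(y)$ be a minimizer at $y$. The derivative
\[
A\,\partial_tF_t=2td-9K\Psi+3Kt^2
\]
is negative when $t^2\le2\Psi$, so $t(y)^2\ge\min(2\Psi(y),A)$. It is positive when $y\le1$. For such $y$ we have $t(y)=t_0$, and the coefficient of $\Psi$ in the second formula for $F_t$ vanishes. Thus (\ref{bell}) and Lemma \ref{le1} give, for all $y$ and $s$,
\begin{equation}\label{Fdrift}
P_sF(y)\le P_sF_{t(y)}(y)\le F(y)+\kappa(1-2\Psi(y)/A)^+.
\end{equation}

We have $-d(0)\le F\le F_{t_0}\le\Psi$. On $[x,\infty)$,
\[
F\ge\Psi\,(1-10K/\sqrt A)\ge H:=A-10K\sqrt A\ge A/2.
\]
So $u=(1-F/H)^+$ vanishes on $[x,\infty)$ and satisfies $(1-2\Psi/A)^+\le u\le1+C/A$. By (\ref{Fdrift}), $P_su\ge(1-\kappa/H)u$ where $u>0$, and this is trivial where $u=0$. For every conditionally symmetric sequence, (\ref{red}) now gives
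\[
(1+C/A)\,\PP(|W_n|<x)\ge\E u(|W_n|)\ge(1-\kappa/H)^n,
\]
and the lemma follows. \qed

\begin{lemma}\label{le4}
If $A\ge A_*$, there is a strategy, beginning with a reset, for which $\tau=\min\{k\ge1:Z_k=x\}$ satisfies
\[
\PP(\tau>n)\le(1+CA^{-1/2})\exp\{-\kappa nA^{-1}(1+cA^{-1/2})\},\qquad n\ge0.
\]
\end{lemma}

\noindent\emph{Proof.} The reset takes one step, which only changes $C$. We may therefore start from $Z_0=1$. At $y<x$, use $s^*(y)$ if this gives $y_+<x$. Otherwise use the least $s$ for which $y_+=x$, and call this a \emph{final step}. At $x$, use $s=0$. Let $P$ be the transition operator of this chain on $[0,x]$.

\emph{Step 1: the cost of a final step.} At such a step $y\ge\sqrt{x^2-1}$, so $\Psi(y)\asymp A$. Since $\ell(y,s^*)\le d(y)\le C\sqrt A$, Lemma \ref{le1} gives $s^*y\le CA^{-1/8}$. Consequently $|\Psi-A|\le CA^{7/8}$ at all successors of $y$ under steps not exceeding $s^*$. By (\ref{dreg}), $d$ varies by at most $CA^{3/8}$ over these points. By Lemma \ref{le1} and (\ref{belld}),
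\[
\ell(y,s)\le C\ell(y,s^*)\le C(d-P_{s^*}d)(y)\le CA^{3/8}.
\]
Hence $Ph(y)\ge h(y)+\kappa-C_1A^{3/8}$.

Let $\bar h=h$ on $[0,x)$ and $\bar h(x)=h(x)+2C_1A^{3/8}$. A final step reaches $x$ with probability $1/2$, so
\begin{equation}\label{hbar}
P\bar h\ge\bar h+\kappa\quad\text{on }[0,x).
\end{equation}
By (\ref{dsize}), $\bar h\le\Psi$, and $B:=\bar h(x)-h(0)$ lies in $[A/2,A-c\sqrt A]$.

The function $u=(\bar h(x)-\bar h)/B$ takes values in $[0,1]$ and vanishes at $x$. By (\ref{hbar}), $Pu\le(1-\kappa/B)u$, so $\E u(Z_k)\le e^{-\kappa k/B}$. On $[0,x)$ we have $1-u\le C(1+\Psi)/A$. It follows that
\begin{equation}\label{low}
\PP(Z_k\le2)\le2e^{-\kappa k/B}
\end{equation}
and
\begin{equation}\label{surv}
\PP(\tau>n)\le(1+C/A)e^{-\kappa n/B}+CA^{-1}\E[\Psi(Z_n);\,2<Z_n<x].
\end{equation}

\emph{Step 2: unfinished excursions.} Start the chain at $y\in(2,x)$. Let $\zeta$ be its exit time from $(2,x)$, and put $a_l(y)=\E_y[\Psi(Z_l);\zeta>l]$. Since $\Psi(Z_{l\wedge\zeta})$ is a nonnegative supermartingale, $a_l(y)$ is nonincreasing in $l$. By (\ref{hbar}), the nonnegative function $\Psi-\bar h$ has drift at most $-\kappa$ on $(2,x)$. Thus $\E_y\zeta\le d(y)/\kappa\le C\sqrt{\Psi(y)}$.

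By the maximal inequality, $\Psi(Z_l)$ enters $[2^j,2^{j+1})$ before time $\zeta$ with probability at most $2^{-j}\Psi(y)$. After it does so, the expected time remaining until $\zeta$ is at most $C2^{j/2}$. Therefore
\[
\sum_{l\ge0}a_l(y)\le C\Psi(y)\sum_{j:\,1\le2^j\le A}2^{j/2}\le C\sqrt A\,\Psi(y).
\]
By monotonicity, $a_{l_0}\le\Psi/2$ on $(2,x)$ for some integer $l_0\le C\sqrt A$. The Markov property then gives $a_l(y)\le2\Psi(y)e^{-cl/\sqrt A}$.

Return to $Z_0=1$, and decompose according to the last time $k<n$ at which $Z_k\le2$. Since then $Z_{k+1}\le\sqrt5$, (\ref{low}) yields
\[
\E[\Psi(Z_n);\,2<Z_n<x]\le C\sum_{k<n}e^{-\kappa k/B}e^{-c(n-k-1)/\sqrt A}\le C\sqrt A\,e^{-\kappa n/B}.
\]
Insert this in (\ref{surv}) and use $B\le A-c\sqrt A$. \qed

\subsection{Proof of Theorem \ref{th1}}

By (\ref{red}) and Lemma \ref{le1}, $\E\Psi(|W_n|)\le n\Psi(1)$. This gives (\ref{explicit}). By (\ref{dsize}) it also gives $\E d(|W_n|)\le C\sqrt n$, so (\ref{bell}) implies $\E\Psi(|W_n|)\le\kappa n+C\sqrt n$. On the other hand, a reset followed by the steps $s^*$ yields
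\[
\E\Psi(Z_n)\ge\E h(Z_n)=h(1)+\kappa(n-1).
\]
This proves (\ref{kappa}).

Let $A\ge A_*$ and $t=\kappa n/A$. Apply Lemma \ref{le4} at a level $x'>x$, use (\ref{real}), and let $x'\downarrow x$. Together with Lemma \ref{le3}, this gives
\begin{equation}\label{two}
(1-C/A)e^{-t(1+CA^{-1/2})}\le1-p_n(x)\le(1+C_2A^{-1/2})e^{-t(1+c_2A^{-1/2})}.
\end{equation}
Since $1-G_n(x)=e^{-t}$,
\[
|p_n(x)-G_n(x)|\le CA^{-1/2}(1+t)e^{-t}\le Cn^{-1/2}\sqrt t\,(1+t)e^{-t}\le Cn^{-1/2}.
\]
For $A<A_*$, monotonicity in $x$ shows that both $1-p_n(x)$ and $1-G_n(x)$ are at most $Ce^{-cn}$. The upper bound in (\ref{BE}) follows.

For the lower bound, choose $x$ so that $t=(C_2+1)/c_2$. Then $A\asymp n$, and for large $n$, (\ref{two}) gives $1-p_n(x)\le\exp\{-t-A^{-1/2}\}$. Hence $p_n(x)-G_n(x)\ge cn^{-1/2}$. For each of the finitely many remaining $n$, the supremum in (\ref{BE}) is positive, because $p_n(x)=0<G_n(x)$ for $x>\sqrt n$. \qed

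\subsection{Proof of Theorem \ref{th2}}

Note that $G_n(x)\asymp\min(1,n/A)$. The first inequality in (\ref{cramer}) follows from (\ref{BE}) if $A\le n$, and from (\ref{explicit}) if $n<A_*$. Suppose then that $A>n\ge A_*$. Lemma \ref{le3} and the concavity of $t\mapsto1-e^{-t}$ give
\[
p_n(x)\le C/A+(1+CA^{-1/2})G_n(x)\le(1+Cn^{-1/2})G_n(x).
\]

For the lower bound, let $z=\Psi^{-1}(n)$. A \emph{climb} starts at $z$ and uses the step $s=n^{-1/4}/y$ at $y$. When this would give $y_+>x$, the step is shortened so that $y_+=x$. Let $\zeta$ be the exit time from $(2,x)$. By Lemma \ref{le1}, each step loses at most a fraction $C/n$ of $\Psi$ in mean. Therefore
\[
n-Cm\le\E\Psi(Z_{m\wedge\zeta})\le n,\qquad m\ge1.
\]
A full step multiplies $\sqrt\Psi$ in mean by at most $1-cn^{-1/2}$. A shortened step ends the climb with probability $1/2$, and otherwise moves down. Hence
\[
\E[\Psi(Z_m);\zeta>m]\le\sqrt A\,\E\big[\sqrt{\Psi(Z_m)};\zeta>m\big]\le Ae^{-cm/\sqrt n}\le1
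\]
for $m=\lceil C\sqrt n\log A\rceil\le Cx^2\sqrt n$. The probability $q$ that a climb reaches $x$ within $m$ steps thus satisfies
\begin{equation}\label{q}
(1-Cm/n)\,n/A\le q\le n/A.
\end{equation}

Repeat the following round until $x$ is reached: go to $z$ by Lemma \ref{le4}, then climb for at most $m$ steps. The time needed to reach $z$ is stochastically smaller than $C\sqrt n+(n/\kappa)\mathcal E$, where $\mathcal E$ is standard exponential. These times and the climbs are all independent. Let $\Gamma_j$ be a sum of $j$ independent copies of $\mathcal E$. With $\delta=Cm/n$, we obtain
\[
\PP(Z_n=x)\ge\sum_{j\ge1}q(1-q)^{j-1}\PP(\Gamma_j\le\kappa-j\delta)\ge1-e^{-\kappa q}-Cq\delta.
\]
Indeed, the sum equals $1-e^{-\kappa q}$ when $\delta=0$, and the density of $\Gamma_j$ on $[0,\kappa]$ is at most $\kappa^{j-1}/(j-1)!$. By (\ref{q}) and concavity, the right side is at least $(1-Cx^2/\sqrt n)G_n(x)$. This bound is continuous in $x$, so (\ref{real}) transfers it to $p_n(x)$.

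It remains to prove the second inequality in (\ref{cramer}). We may assume $2\le x\le\sqrt n$, so that $cx^2\le\log A\le n$. For $\theta\in[0,1]$ we have $R^\theta\le1+\theta(R-1)$. So for $y\ge2$, Lemma \ref{le1} gives
\begin{align*}
\E R^{1+\theta}&\le1+(1+\theta)(\E R-1)+\theta\,\E(R-1)^2\\
&\le1-cw^4+C\theta w^2\le1+C_3\theta^2,
\end{align*}
where we may take $C_3\ge1$. For $y<2$ we have $P_s\Psi^{1+\theta}(y)\le C$. Hence $\E\Psi(|W_n|)^{1+\theta}\le Cne^{C_3\theta^2n}$. Markov's inequality with $\theta=(\log A)/(2C_3n)$ gives $p_n(x)\le C(n/A)e^{-cx^4/n}$. This is the claim when $A>n$. When $A\le n$ the claim is immediate, since $x^4/n$ is bounded and $G_n(x)\ge c$. \qed

\subsection{Proof of Theorem \ref{th3}}

We have $U_k=\rho_kU_{k-1}+s_k\varepsilon_k$, where $s_k=a_k/(\sum_{i\le k}a_i^2)^{1/2}$ and $\rho_k=\sqrt{1-s_k^2}$ are predictable.

\emph{Upper bound.} Define
\[
F_b(y)=\sqrt{\frac2\pi}\int_0^b(\cosh\lambda y-1)e^{-\lambda^2/2}\frac{d\lambda}\lambda,\qquad F=F_{2x},\qquad H=F(x).
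\]
By Laplace's method, $H\sim\Psi(x)$. If $U_{k-1}=y$ and $\rho_k=\rho$, then (\ref{subg}) gives
\[
\E[F(U_k)|\F_{k-1}]\le F_{2\rho x}(y)+\sqrt{\frac2\pi}\int_0^{2x}\big(e^{-\rho^2\lambda^2/2}-e^{-\lambda^2/2}\big)\frac{d\lambda}\lambda.
\]
The last integral is at most $1+\log x$. By Frullani's formula it is also at most $\log(1/\rho)$. So the drift of $F$ never exceeds $L=\sqrt{2/\pi}\,(1+\log x)$, and it is at most $2$ if $\rho\ge1/4$.

If $\rho<1/4$ and $|y|<x$, the conditional mean is at most $x^2e^{3x^2/8}+L$, which is smaller than $H/x$ for large $x$. Thus the drift is at most $2$ whenever $H/x<F(y)<H$. For $u=(1-F/H)^+$ and $L'=L/(1-1/x)$, we get
\[
\E u(U_k)\ge(1-L'/H)\,\E u(U_{k-1})-2/H.
\]
Since $u(U_0)=1$, iteration yields
\[
\PP(|U_n|\ge x)\le1-\E u(U_n)\le(1+2/L')\big(1-(1-L'/H)^n\big).
\]
This is the upper bound in (\ref{gauss}).

\emph{Lower bound.} Take i.i.d.\ standard normal noise. As in Section \ref{prelim}, we may prescribe the $s_k$ directly, with $s_1=1$, and allow resets. By Fatou's lemma the analogue of (\ref{real}) holds. Replacing $x$ by $x+x^{-2}$ does not affect the asymptotics, so it suffices to construct such a strategy.

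A \emph{trial} begins with a reset, which produces a standard normal value $y$. It fails at once unless $\log x\le|y|<x$. Otherwise, say for $y>0$, it continues with the constant step $s=1/(x\log x)$ until the exit time $\zeta$ from $(0,x)$, but for at most $m=\lceil x^5\rceil$ steps. It succeeds if it exits upwards. The case $y<0$ is symmetric.

Count time from the reset. By (\ref{mix}), $\Psi(U_k)$ is a martingale during the continuation. Since $\Psi\le0$ on $(-\infty,0]$,
\begin{equation}\label{os}
\Psi(y)\le\E_y[\Psi(U_\zeta);\text{success}]+\Psi(x)\PP_y(\zeta>m).
\end{equation}
After $l=\lceil4s^{-2}\log x\rceil$ steps from any point of $(0,x)$, the unstopped chain is normal, with mean at most $1/x$ and variance $1-o(1)$. Hence $\PP_y(\zeta>m)\le(2/3)^{\lfloor m/l\rfloor}$ for large $x$, and the last term in (\ref{os}) is $o(1)$.

Consider a normal variable with variance $s^2$ and mean at most $x$, conditioned to exceed $x$. Its excess over $x$ is stochastically smaller than $s|\varepsilon_1|$, by comparison of densities. Also $\Psi(x+t)\le\Psi(x)(1+Cxte^{xt+t^2/2})$ for $t\ge0$, and $sx\to0$. So the first term on the right of (\ref{os}) is at most $(1+o(1))\Psi(x)\PP_y(\text{success})$, uniformly in $y$. A trial therefore succeeds with probability
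\[
q\ge\frac{2-o(1)}{\Psi(x)}\int_{\log x}^x\Psi(y)\,d\Phi(y)=(1-o(1))\sqrt{\frac2\pi}\,\frac{\log x}{\Psi(x)}.
\]

Run independent trials, and stop at the first success. Let $r=\PP(|\varepsilon_1|\ge\log x)$, so that $q\le r$ and $mr\to0$. Fix $\delta\in(0,1)$. Given that the first success occurs at trial $j\le(1-\delta)n$, the expected number of steps other than resets is at most $m+nmr/(1-q)$. This is $o(n)$ because $n\ge x^6$. By Markov's inequality, a success occurs by time $n$ with probability at least
\[
(1-o(1))\big(1-(1-q)^{\lfloor(1-\delta)n\rfloor}\big).
\]
Letting $\delta\to0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{th4}}

Here constants may depend on $\mathcal C$ and $\delta$. Put $D(z)=z-z^2/2\le1/2$. Some $\xi$ with law in $\mathcal C$ has $\PP(0<\xi<2)>0$, so $\gamma<\infty$. By bounded convergence, the inequality defining $\gamma$ holds at $t=\gamma$.

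If $W_{k-1}=y\ne0$, then $\xi=yX_k/\sqrt{[S]_{k-1}}$ has its conditional law in $\mathcal C$, and a direct computation gives
\begin{equation}\label{inc}
\frac{W_k^2-y^2}2=D_y(\xi),\qquad D_y(z):=\frac12-\frac{(1-z)^2}{2(1+z^2/y^2)}\ge D(z).
\end{equation}
In all cases $W_k^2\le W_{k-1}^2+1$.

\emph{Upper bound.} We prove an exponential moment bound of the type (\ref{cqrz}). We may assume $\delta<\gamma$. Put $t=\gamma-\delta/2$, $\phi_a=e^{aD}-1$, and
\[
\Delta=(t/\gamma)\phi_\gamma-\phi_t,\qquad\chi(z)=\phi_\gamma(z/2)-\phi_\gamma(z)/2.
\]
By convexity $\Delta\ge0$, with zeros only at $0$ and $2$. It is asymptotic to $t(\gamma-t)z^2/2$ at $0$, and it has a positive limit at infinity. Also $|\chi(z)|\le C\min(z^2,1)$ and $\chi(2)>0$. Hence $\Delta+b\chi\ge c\min(z^2,1)$ for some small $b\in(0,t/\gamma)$. Since $\E\phi_\gamma(\xi)\le0$ and $\E\phi_\gamma(\xi/2)\le0$, we obtain
\[
\E e^{tD(\xi)}\le1-c\,\E\min(\xi^2,1)
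\]
for all laws in $\mathcal C$.

Next, $D_y(z)-D(z)\le(1-z)^2z^2/(2y^2)$, and $D_y(z)\le1/2-(M-1)^2/4$ when $|y|,|z|\ge M>1$. Thus $e^{tD_y(z)}-e^{tD(z)}\le o(1)\min(z^2,1)$ as $|y|\to\infty$, uniformly in $z$. So there is $y_0$ such that $e^{tW_k^2/2}$ has nonpositive conditional drift when $|W_{k-1}|\ge y_0$. When $|W_{k-1}|<y_0$, it is at most $e^{t(y_0^2+1)/2}$. Therefore $\E e^{tW_n^2/2}\le Cn$, and Markov's inequality gives the upper bound in (\ref{general}).

\emph{Lower bound.} Put $t=\gamma+\delta/2$. Choose i.i.d.\ variables $\xi_k$ with law in $\mathcal C$ and $M:=\E e^{tD(\xi_1)}>1$. Define
\[
X_k=\begin{cases}\xi_k,&W_{k-1}=0,\\ \xi_k\sqrt{[S]_{k-1}}/W_{k-1},&0<|W_{k-1}|<x,\\0,&|W_{k-1}|\ge x.\end{cases}
\]
Tilt the law of each $\xi_k$ by the density $e^{tD}/M$. By convexity of $a\mapsto\E e^{aD(\xi_1)}$, the random walk with increments $D(\xi_k)$ then has positive drift. For large $x$, with tilted probability at least $c$, it stays nonnegative and passes $x^2/2$ within $Cx^2$ steps. Its overshoot is at most $1/2$. Changing measure at the passage time and using $M>1$, we see that the original probability of such a passage is at least $ce^{-tx^2/2}$.

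By (\ref{inc}), from any state the process $|W_k|$ reaches $[x,\infty)$ within $Cx^2+1$ steps with conditional probability at least $ce^{-tx^2/2}$. The extra step is used to leave $0$. Splitting time into blocks of this length gives the lower bound in (\ref{general}) for $K$ large.

\emph{The assertions on $\gamma$.} For all small $t>0$ and all $z$,
\begin{equation}\label{pt}
e^{tD(z)}\le1+tz+2t^2z^2-(t/4)\min(z^2,1).
\end{equation}
For $2tz^2\le1$ this follows from $e^a\le1+a+a^2$, $|a|\le1$. Otherwise the left side is at most $0.8$, and the right side is at least $7/8-t/4$.

Under the moment condition, the Paley--Zygmund inequality gives $\PP(|\xi|\ge\sigma/2)\ge c_0$, where $\sigma^2=\E\xi^2$ and $c_0=c_0(p,\beta)\in(0,1)$. Choose $\sigma_0$ so that $D(z)\le-1/c_0$ for $|z|\ge\sigma_0/2$. If $\sigma\le\sigma_0$, then (\ref{pt}) gives $\E e^{tD(\xi)}\le1$ for all small $t$, uniformly in $\xi$. If $\sigma>\sigma_0$, then $\E e^{tD(\xi)}\le(1-c_0)e^{t/2}+c_0e^{-t/c_0}\le1$ for small $t$. Hence $\gamma>0$.

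Finally, $e^{D(z)}=1+z-z^3/3+O(z^4)$ near $0$, and $|e^{D(z)}-1-z|\le C|z|^3$ everywhere. For a centered $\xi$ with a finite third moment, $\E e^{D(a\xi)}=1-a^3\E\xi^3/3+o(|a|^3)$ as $a\to0$. If $\E\xi^3\ne0$, this exceeds $1$ for some $a$. By Jensen's inequality, $\gamma<1$. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary \ref{co1}.} The limit follows from (\ref{BE}) and $\Psi(x)\sim x^{-1}e^{x^2/2}$. Put $z=\Psi^{-1}(n)$, so that $z^2=b_n+O(1)$. By (\ref{explicit}), $\PP(W_n^2\ge z^2+t)\le Ce^{-ct}$ for $t\ge0$. Hence $\E W_n^2\le z^2+C$.

Conversely, let $J$ be the largest integer with $n4^{-J}\ge A_*$. For $j=1,\dots,J$ in turn, run the strategy of Lemma \ref{le4} for the level $\Psi^{-1}(n4^{-j})$ during $\lfloor n2^{-j}\rfloor$ steps, and stop at the first success. Stage $j$ fails with conditional probability at most $Ce^{-c2^j}$, and a success at stage $j$ gives $Z_n^2\ge z^2-Cj$. Since $2^J\ge c\sqrt n$, we get $\E Z_n^2\ge z^2-C$.

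\emph{Corollary \ref{co2}.} The event $\{|T_n|\ge x\}$ equals $\{|W_n|\ge x_n\}$, where $x_n^2=nx^2/(n+x^2-1)$. The function $G_n$ is Lipschitz in the variable $x^2$, uniformly in $n$. For $x^2\le6\log n$ we therefore have $|G_n(x_n)-G_n(x)|\le C(\log n)^2/n$. For larger $x$, both terms are at most $C/n$ by monotonicity. Now apply (\ref{BE}).

\emph{Corollary \ref{co3}.} We have $(\widehat\theta_n-\theta)(\sum_ka_k^2)^{1/2}=\sigma U_n$. For fixed $\theta$ and $\sigma$, the past noises can be recovered recursively from the past observations. So the weights used in the lower bound of Theorem \ref{th3} have the form $f_k(Y_0,\dots,Y_{k-1})$. If $x^2$ is the threshold in the corollary, then $\sqrt{2/\pi}\,n\log x/\Psi(x)\to e^{-t}$, and Theorem \ref{th3} applies. \qed

\end{document}
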